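\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\co}{\mathsf{c}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Bh}{Bh}

\title{The Price of Recursion:\\ Minimax Wasserstein Rates for Model Collapse of Smooth Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
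Shumailov et al.\ showed that when generation $i$ of a generative model is trained on $M_i$ samples from its predecessor, the squared Wasserstein risk grows at least like $\sum_i 1/M_i$. Their theorem concerns unbiased learners whose error is orthogonal to the sample mean. How much collapse is forced on \emph{every} learner? We prove a lower bound that assumes only that the models lie in a given class, and we construct learners that match it. Our main case is that of $s$-H\"older densities on $[0,1]^d$ bounded away from zero, with models in a slightly larger ball than the truth and learners that know the generation index and the mixing weights. With purely generated data we find the minimax risk of the worst generation, up to constants, for every schedule of sample sizes. With $M$ samples per generation, a fraction $\gamma$ of unlabelled real data, and a fraction of old data bounded away from one, the risk over $n$ generations has the order of the ordinary minimax risk plus
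\[
\min\Big\{1,\ \frac{\log\min\{n+1,\,1/\gamma\}}{M}\Big\}^{1+1/s}.
\]
There is one exceptional range, in which $\log(1/\gamma)$ is at least $M$ divided by a power of $\log M$; there our bounds differ by at most a power of $\log M$. For Gaussians with known covariance, and generated datasets no smaller than the real one, we show that the accumulated risk depends on the determinant of the covariance instead of its trace.
\end{abstract}

\section{Introduction}

Generative models write a growing share of the material on which their successors are trained. Shumailov et al.~\cite{curse} named the resulting degradation \emph{model collapse}, and their main theorem quantifies it. Let a model $q_1$ be fitted to $M_0$ samples of a real distribution $p_0$ with covariance $\Sigma$, and let $q_{i+1}$ be fitted to $M_i$ samples of $q_i$. Suppose that each fit preserves the covariance on average. Suppose also that its mean is the sample mean plus an error $\varepsilon_{i+1}$ that is centred, determined by the data, and uncorrelated with the sample mean (their Assumptions 1, 2 and 3). Then \cite[Section 4.3]{curse}
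\begin{equation}\label{eq:source}
\E W_2^2(p_0,q_{n+1})\ \ge\ \Tr\Sigma\,\sum_{i=0}^n\frac1{M_i}+\sum_{i=1}^{n+1}\E\|\varepsilon_i\|^2 .
\end{equation}
They conclude that sample sizes have to grow superlinearly.

The sample mean attains \eqref{eq:source} in a Gaussian location family, so the bound cannot be raised under its own hypotheses. Those hypotheses, however, describe one kind of learner, and the theorem covers only training sets drawn entirely from the latest model. What is the correct bound when the learner is arbitrary, and when old and real data are mixed in?

We find that $\sum_i 1/M_i$ has to be replaced by the number $\Lambda>0$ that solves
\begin{equation}\label{eq:Lambda}
\sum_{i=1}^n e^{-\Lambda M_i}=\frac12 .
\end{equation}
Two models at divergence below $\Lambda$ are liable to be confused at some generation. This limits how many real distributions any chain of learners can keep apart. For smooth densities the limit is attained by learners that hide a message to their successor in oscillations that the Wasserstein distance barely registers. The same message can serve as working memory, which lets the chain relearn $p_0$ from an exponentially small fraction of real data.

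Section~\ref{sec:what} defines the minimax problem. Section~\ref{sec:theory} proves a general lower bound and then treats Gaussians, smooth densities and mixed data in turn. Section~\ref{sec:eval} evaluates the bounds in concrete regimes. Our contributions are these:
\begin{itemize}
\item We prove a Wasserstein lower bound for arbitrary learners on purely generated data, in terms of two packing numbers (Theorem~\ref{thm:general}).
\item For Gaussians with known covariance and $M_i\ge M_0$, we show that the sharp assumption-free form of \eqref{eq:source} is $\Tr\Sigma/M_0+(\det\Sigma)^{1/d}\Lambda$. To attain it one needs to give up only Assumption 3 (Theorem~\ref{thm:gauss}).
\item For H\"older densities bounded below, with models in a larger H\"older ball, we determine the minimax rate for every schedule of purely generated data (Theorem~\ref{thm:smooth}).
\item For the same classes and constant sample size, we treat the mixture of new, old and real data that \cite{curse} studies numerically. The rate is sharp outside one range of extremely small $\gamma$ (Theorem~\ref{thm:mix}). For $d\ge3$, the one-generation rate can be held forever if and only if $\log(1/\gamma)=O(M^{d/(2s+d)})$ (Corollary~\ref{cor:threshold}).
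\end{itemize}

\section{Related work}

Two lines of research are close to ours. One analyses recursive training, and the other studies how information survives noisy relays and small memories.

\subsection{Rates of model collapse}

Most known rates concern a prescribed estimator. Sample moments and maximum likelihood are treated in \cite{nature,suresh}. Xu, He and Cheng~\cite{xu} extend the superlinear schedule to a broad family of parametric estimators with negligible bias, and ask for faster growth when the bias is large. Accumulating data keeps the error bounded in parametric models~\cite{gerst,barzilai}. When fresh real data enter an accumulating pool, Wang, Niu and Li~\cite{wang} give nonparametric upper bounds, and Turgeman and Tirer~\cite{turgeman} give an exact consistency criterion for Gaussian sample moments. Kanabar and Gastpar~\cite{kg1,kg2} prove minimax bounds for discrete distributions when real samples keep arriving.

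The closest precedent is due to Chazelle and Wang~\cite{chazelle}. They show that logarithmic sample growth sustains iterated Bayesian learning over a finite hypothesis class, and a series like \eqref{eq:Lambda} is their sufficient condition. For a chain of Gaussian learners they use superlinear growth. The one-generation Wasserstein rates for smooth densities are due to Niles-Weed and Berthet~\cite{nwb}. We know of no earlier matching bounds, over all learners, for the dependence of the nonparametric risk on the number of generations.

\subsection{Relays and bounded memory}

Niesen, Fragouli and Tuninetti~\cite{niesen} showed that a very long cascade of finite channels with fixed blocklength carries only what can be sent with zero error. Lemma~\ref{lem:pair} is a quantitative statement in the same spirit for general state spaces. Our way of hiding a message is the quantization index modulation of Chen and Wornell~\cite{chen}. We detect a faint real signal with Valiant's AND--OR amplification~\cite{valiant}, whose use with small memory is known from the coin problem~\cite{bgz}. We also use the mutual information bound of Yang and Barron~\cite{yb}, piecewise polynomial entropy estimates in the manner of Birman and Solomjak~\cite{bs}, and dithered lattice quantization~\cite{zamir}.

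\section{What is the price of recursion?}\label{sec:what}

Let $\cP\subseteq\cQ$ be classes of distributions on $\mathbb R^d$ with finite second moments. The real distribution $p_0$ lies in $\cP$ and all models lie in $\cQ$. Fix $n\ge1$, sample sizes $M_0,\dots,M_n$, and weights $\alpha,\beta,\gamma\ge0$ with sum one. Following \cite{curse}, for $i=0,\dots,n$ we set
\begin{equation}\label{eq:process}
\cD_i\sim p_i^{\otimes M_i},\qquad q_{i+1}=\cF_i(\cD_i)\in\cQ,\qquad p_{i+1}=\alpha q_{i+1}+\beta p_i+\gamma p_0 .
\end{equation}
Samples carry no label of their origin. The bound \eqref{eq:source} concerns the case $\alpha=1$.

\begin{definition}[Minimax generational risk]
The \emph{learners} $\cF_i$ are arbitrary measurable maps. They may depend on $i$, $n$, the sample sizes, the weights, and a shared independent random seed. We define
\[
\cR_n=\inf_{\cF_0,\dots,\cF_n}\ \sup_{p_0\in\cP}\ \max_{0\le i\le n}\ \E W_2^2(p_0,q_{i+1}).
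\]
\end{definition}

Thus $\cR_0$ is the ordinary minimax risk from $M_0$ real samples, and $\cR_n\ge\cR_0$. Our upper bounds control every generation. In our lower bounds, the terms other than $\cR_0$ come from the error of the last generation.

\subsection{Causes of unavoidable collapse}

Three effects remain after optimising over learners.
\begin{itemize}
\item \emph{Estimation.} The first learner sees only $M_0$ real samples.
\item \emph{Bottleneck.} When $\alpha=1$, all information passes through the smallest dataset. We write $m=\min_{0\le i\le n}M_i$.
\item \emph{Rare confusion.} Over many generations, a model eventually emits a dataset that looks as if it came from a neighbouring model.
\end{itemize}
The class $\cQ$ has to enter any lower bound. An unrestricted model could write its own description into the low-order digits of each sample.

\section{Theoretical results}\label{sec:theory}

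Write $\Bh(q,q')=-2\log\int\sqrt{dq\,dq'}$. This divergence is additive over products, and \cite[Section 2.4]{tsybakov}
\begin{equation}\label{eq:lecam}
1-\TV(q,q')\ge\tfrac12e^{-\Bh(q,q')},\qquad \Bh\le\KL\le\chi^2 .
\end{equation}
Our testing bounds average over finitely many choices of $p_0$. In proving them we may therefore condition on the seed and take the learners to be deterministic.

\subsection{Arbitrary model classes}

A chain of learners can protect any two given hypotheses by moving them far apart. It cannot do so for many hypotheses at once, because at every step most of them have a close neighbour.

\begin{lemma}\label{lem:pair}
Let $Y_0,\dots,Y_T$ be a Markov chain with kernels $Q_1,\dots,Q_T$. Suppose that for each $t$, every list of $N+1$ states has two entries $y,y'$ with $1-\TV(Q_t(y),Q_t(y'))\ge\eta_t\ge0$. Let $S\ge N$, and let $u_1,\dots,u_S\ge0$ be measurable functions with $\sum_ku_k\le1$. Then for all initial laws $\nu_1,\dots,\nu_S$,
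\[
\frac1S\sum_{k=1}^S\E_{\nu_k}\big[1-u_k(Y_T)\big]\ \ge\ \frac12\Big(1-\frac NS\Big)\Big(1-e^{-\sum_t\eta_t}\Big).
\]
\end{lemma}

\begin{proof}
Put $u_k^t(y)=\E[u_k(Y_T)\mid Y_t=y]$, $v_k^t=\sup_yu_k^t(y)$ and $V_t=\sum_kv_k^t$. Note that $\sum_ku_k^t\le1$ pointwise. Fix $t\ge1$ and any states $y_1,\dots,y_S$. Repeatedly remove a pair of indices supplied by the hypothesis, until at most $N$ indices remain. For a removed pair $\{k,l\}$, the laws $Q_t(y_k)$ and $Q_t(y_l)$ dominate a common measure of mass $\eta_t$. Since $u_k^t+u_l^t\le1$,
\[
u_k^{t-1}(y_k)+u_l^{t-1}(y_l)\le\eta_t+(1-\eta_t)(v_k^t+v_l^t).
\]
A remaining index satisfies $u_k^{t-1}(y_k)\le v_k^t\le\eta_t+(1-\eta_t)v_k^t$. The number of pairs plus the number of remaining indices is at most $(S+N)/2$. Summing, and taking the supremum over $y_1,\dots,y_S$, gives
\[
V_{t-1}-\tfrac{S+N}2\le(1-\eta_t)\big(V_t-\tfrac{S+N}2\big).
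\]
As $V_T\le S$, we obtain $S-V_0\ge\frac{S-N}2(1-e^{-\sum_t\eta_t})$. Finally, $\sum_k\E_{\nu_k}u_k(Y_T)\le V_0$.
\end{proof}

Let $N(\lambda)$ be the largest size of a subset of $\cQ$ whose distinct members satisfy $\Bh(q,q')>\lambda$.

\begin{theorem}\label{thm:general}
Let $\alpha=1$ and $\lambda,r>0$. Suppose that $\cP$ contains a finite number $S\ge N(\lambda)$ of distributions at pairwise $W_2$ distance at least $2r$. For any learners, one of these distributions, taken as $p_0$, satisfies
\[
\Prob\big(W_2(p_0,q_{n+1})\ge r\big)\ \ge\ \frac12\Big(1-\frac{N(\lambda)}S\Big)\Big(1-\exp\Big(-\frac12\sum_{i=1}^ne^{-\lambda M_i}\Big)\Big).
\]
If $\lambda\le\Lambda$ and $S\ge2N(\lambda)$, this probability is at least $1/20$, so $\cR_n\ge r^2/20$.
\end{theorem}

\begin{proof}
The models $Y_t=q_{t+1}$, $0\le t\le n$, form a Markov chain whose kernels do not involve $p_0$. Among any $N(\lambda)+1$ models, two have $\Bh\le\lambda$. By \eqref{eq:lecam} and data processing, Lemma~\ref{lem:pair} applies with $\eta_t=\frac12e^{-\lambda M_t}$. Take $u_k$ to be the indicator of the open $W_2$ ball of radius $r$ about the $k$th distribution. The last claim follows from $\frac14(1-e^{-1/4})>\frac1{20}$.
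\end{proof}

\subsection{Multidimensional Gaussian}

We first compare with \eqref{eq:source} in the family where that bound is an equality for the sample mean.

\begin{theorem}\label{thm:gauss}
Let $\cP=\cQ=\{\mathcal N(\mu,\Sigma):\mu\in\mathbb R^d\}$ for a fixed positive definite $\Sigma$. Let $\alpha=1$ and $M_i\ge M_0\ge2$ for all $i$. Then, with universal constants,
\[
\cR_n\asymp\frac{\Tr\Sigma}{M_0}+(\det\Sigma)^{1/d}\,\Lambda .
\]
The upper bound is attained by a process that satisfies every hypothesis of \eqref{eq:source} other than Assumption 3.
\end{theorem}

\begin{proof}
Let $\mu_i$ be the mean of $p_i$; in this family $W_2$ is the Euclidean distance between means. Put $\sigma=(\det\Sigma)^{1/(2d)}$ and $\|v\|_\Sigma=\|\Sigma^{-1/2}v\|$. Then $\Bh=\|\mu-\mu'\|_\Sigma^2/4$, and a $\|\cdot\|_\Sigma$ ball of radius $t$ has the volume of a Euclidean ball of radius $\sigma t$.

\emph{Lower bound.} The sample mean is minimax, so $\cR_0=\Tr\Sigma/M_0$. Take learners with worst-case risk $R<\infty$. Restrict $\mu_0$ to the centred ball of radius $B$, and modify each learner by projecting its mean onto the centred ball of radius $2B$. By Markov's inequality this changes the trajectory with probability at most $(n+1)R/B^2$.

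For large $B$, comparing volumes gives $N(\Lambda)\le(3B/(\sigma\sqrt\Lambda))^d$ for the restricted model class. A maximal $2r$-separated subset of the ball of radius $B$ has $S\ge(B/(2r))^d$ points. For $r=\sigma\sqrt\Lambda/12$ we get $S\ge2N(\Lambda)$. Theorem~\ref{thm:general} now yields $R/r^2\ge1/20-(n+1)R/B^2$. Let $B\to\infty$.

\emph{A lattice.} We claim that for every $\delta>0$ there is a lattice $\Gamma$ whose nonzero vectors have $\|v\|_\Sigma\ge2\delta$ and whose Euclidean covering radius is $\rho\le154\sigma\delta$. This is clear for $d=1$. For $d\ge2$ we use two classical facts. A Haar-random lattice of covolume one has, in expectation, as many nonzero points in a Borel set as the volume of that set~\cite{siegel}, and its dual has the same law. Also, the covering radius of a lattice times the length of a shortest nonzero dual vector is at most $d/2$~\cite{bana}.

Let $r_d\ge\sqrt{d/(2\pi e)}$ be the radius of the ball of volume one. With probability at least $1-2\cdot3^{-d}>0$, all nonzero lattice vectors have $\sigma\|v\|_\Sigma\ge r_d/3$ and all nonzero dual vectors have length at least $r_d/3$. The covering radius is then at most $3d/(2r_d)\le9\pi e\,(r_d/3)\le77\,(r_d/3)$. Rescaling proves the claim.

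\emph{Upper bound.} Take $\delta^2=8(\Lambda+d/M_0)$, and let $\bar X_i$ be the mean of $\cD_i$. Let $U$ be uniform on the Euclidean Voronoi cell of $\Gamma$. We generate $U$ from the difference of the first two samples of $\cD_0$, which has a known law and is independent of $\bar X_0$. Let $\mu_1$ be the lattice point nearest to $\bar X_0+U$ in Euclidean norm. Given $\bar X_0$, the rounding error is uniform on the same symmetric cell. Hence $\E[\mu_1\mid\bar X_0]=\bar X_0$ and $\|\mu_1-\bar X_0\|\le2\rho$.

For $i\ge1$, let $\mu_{i+1}$ be the lattice point nearest to $\bar X_i$ in $\|\cdot\|_\Sigma$. Since $\mu_i\in\Gamma$, the increment $\mu_{i+1}-\mu_i$ is symmetric and independent of the past. Put $Z=M_i\|\bar X_i-\mu_i\|_\Sigma^2\sim\chi^2_d$. The increment vanishes if $Z<M_i\delta^2$, and its squared $\|\cdot\|_\Sigma$ norm is always at most $4Z/M_i$. We have $z\,1\{z\ge t\}\le8e^{z/4-t/8}$ and $\E e^{Z/4}=2^{d/2}$. Therefore
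\[
\E\|\mu_{i+1}-\mu_i\|^2\le\frac{32\Tr\Sigma}{M_i}\,2^{d/2}e^{-M_i\delta^2/8}\le\frac{32\Tr\Sigma}{M_0}\,e^{-\Lambda M_i}.
\]
By \eqref{eq:Lambda}, every generation has risk at most $17\Tr\Sigma/M_0+4\rho^2$. This is the stated bound, because $d\sigma^2\le\Tr\Sigma$. The covariance never changes, and $\varepsilon_{i+1}=\mu_{i+1}-\bar X_i$ is a function of the data that is centred given $\mu_i$.
\end{proof}

\subsection{Smooth densities}\label{sec:smooth}

Fix $s>0$ and put $\ell=\lceil s\rceil-1$. Let $\|f\|_{C^s}$ be the largest of the suprema of the absolute partial derivatives of $f$ of order at most $\ell$ and the $(s-\ell)$-H\"older constants of those of order $\ell$. Let $\mathcal H(L)$ be the convex set of densities on $[0,1]^d$ with $f\ge1/L$ and $\|f\|_{C^s}\le L$. From now on
\[
\cP=\mathcal H(L),\qquad\cQ=\mathcal H(L'),\qquad1<L<L',\qquad\beta\le\beta_0<1 .
\]
All constants, including those in $\asymp$ and $\lesssim$, depend only on $d,s,L,L',\beta_0$.

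\begin{theorem}\label{thm:smooth}
Let $\alpha=1$. For all $n\ge1$ and all $M_0,\dots,M_n$,
\[
\cR_n\ \asymp\ \cR_0+m^{-\frac{2(s+1)}{2s+d}}+\min\{1,\Lambda\}^{1+1/s}.
\]
\end{theorem}

The three terms are the three causes listed in Section~\ref{sec:what}. We set up the proof so that it can be reused for mixed data.

\paragraph{Geometry of the class.}
For $J\ge0$ write $K=2^J$, $D=K^d$ and $\epsilon=K^{-(s+1)}$. Let $P_J$ be the $L^2$ projection onto the functions that are polynomials of degree at most $\ell$ on each of the $D$ grid cubes of side $1/K$. Define the Hilbert seminorm
\[
\|h\|_{-1}=\sup\Big\{\int h\phi:\ \int\phi=0,\ \|\nabla\phi\|_2\le1\Big\}\le\|h\|_2 .
\]
We use the following comparison \cite{peyre}, \cite[Section 5.5.2]{santa}:
\begin{equation}\label{eq:peyre}
W_2(f,g)\le2\sqrt{L'}\,\|f-g\|_{-1}\qquad(f,g\in\cQ).
\end{equation}

Fix a smooth $\psi$, compactly supported in $(0,1)^d$, with $\|\psi\|_2=1$ and orthogonal to all polynomials of degree at most $\ell$. For $j\in\{0,\dots,K-1\}^d$ and $u\in\mathbb R^D$ put
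\[
\psi_j(x)=\psi(Kx-j),\qquad\Psi u=K^{-s}\sum_ju_j\psi_j,\qquad\co(f)=\Big(K^{s+d}\int f\psi_j\Big)_j .
\]
Then $\co(\Psi u)=u$ and $P_J\Psi u=0$. Taylor's theorem gives $\|\co(f)\|_\infty\le C$ for $f\in\cQ$. The $\psi_j$ have disjoint supports, so $\|\Psi u\|_{C^s}\le C\|u\|_\infty$. Write $\one$ for the uniform density. There is thus a constant $a>0$ such that $\|u\|_\infty\le a$ implies $\one+\Psi u\in\cP$ and $\cP+\Psi u\subseteq\cQ$. By the Gilbert--Varshamov bound, we can fix $\Omega\subseteq\{0,1\}^D$ with $|\Omega|\ge e^{D/8}$ and pairwise Hamming distances greater than $D/4$.

\begin{lemma}\label{lem:geom}
For every $J\ge0$ the following hold.
\begin{enumerate}
\item[(a)] For $f,g\in\cQ$, $\|f-P_Jf\|_{-1}\le C\epsilon$ and $W_2(f,g)\le C(\|P_J(f-g)\|_{-1}+\epsilon)$.
\item[(b)] $\cQ$ has a partition into at most $e^{CD}$ cells, within each of which $\|f-g\|_2\le CK^{-s}$ and $\|f-g\|_{-1}\le C\epsilon$.
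\item[(c)] $\cP$ contains at least $e^{D/8}$ densities at pairwise $W_2$ distance at least $c\epsilon$.
\end{enumerate}
\end{lemma}

The proof is standard and is given in Appendix~\ref{ap:geom}.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:smooth}]
On $\cQ$ we have $\Bh\le\KL\le L'\|f-g\|_2^2$. Let $0<\lambda\le1$ and let $C_1$ be any constant. Apply (b) and (c), each with $K$ a suitable multiple of $\lambda^{-1/(2s)}$. We obtain:
\begin{equation}\label{eq:count}
\begin{aligned}
&\cQ\text{ splits into }N\le\exp(C\lambda^{-d/(2s)})\text{ cells on which }L'\|f-g\|_2^2\le\lambda;\\
&\cP\text{ has }S\ge\exp(C_1\lambda^{-d/(2s)})\text{ points that are $2r$-separated, with }r^2\ge c(C_1)\,\lambda^{1+1/s}.
\end{aligned}
\end{equation}
Here $N(\lambda)\le N$, and $S\ge2N$ if $C_1$ is large. Theorem~\ref{thm:general} with $\lambda=\min\{1,\Lambda\}$ gives the third term.

For the second term take $\lambda=m^{-2s/(2s+d)}$, so that $m\lambda=\lambda^{-d/(2s)}$. Draw $p_0$ uniformly from the $S$ points and choose $i$ with $M_i=m$. Let $\bar Q$ be the uniform mixture of the laws $f^{\otimes m}$, with one $f$ from each cell. Every $q\in\cQ$ satisfies $\KL(q^{\otimes m}\|\bar Q)\le\log N+m\lambda$. Given $p_0$, the law of $\cD_i$ is a mixture of such products. By convexity, $I(p_0;\cD_i)\le\log N+m\lambda\le(C+1)\lambda^{-d/(2s)}$. The model $q_{n+1}$ depends on $p_0$ only through $\cD_i$. For large $C_1$, Fano's inequality gives $\Prob(W_2(p_0,q_{n+1})\ge r)\ge1/2$, which is the second term.
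\end{proof}

The last argument, applied to the first learner alone, also shows that
\begin{equation}\label{eq:R0}
\cR_0\gtrsim M_0^{-2(s+1)/(2s+d)} .
\end{equation}

\paragraph{Storing a state in the model.}
A perturbation $\Psi u$ moves a density by up to order $K^{-s}$ in $L^2$, which governs how easily samples reveal it. It moves the density by only $O(K^{-(s+1)})$ in $W_2$. We use this gap to give the learners a memory.

A \emph{machine} has a set of at most $e^{D/8}$ states $z$, a \emph{display} $g_z\in\cP$ for each state, and possibly randomised update rules $U_i$. Put $\alpha_0=(1-\beta_0)/2$ and $w=\alpha_0a$. Suppose that $\gamma\le\alpha_0$, so that $\alpha\ge\alpha_0$. Give the states distinct words $\omega_z\in\Omega$ and set $\Gamma_z=w(\omega_z+2\mathbb Z^D)$. Learner $i$ does the following.
\begin{enumerate}
\item It computes $\hat\co_i=M_i^{-1}\sum_{X\in\cD_i}\big(K^{s+d}\psi_j(X)\big)_j$.
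\item If $i=0$, it sets $z_1=U_0(\cD_0)$. Otherwise it \emph{reads} the state $\hat z_i$ for which $\Gamma_{\hat z_i}$ is nearest to $\hat\co_i$ in $\ell_1$, and sets $z_{i+1}=U_i(\hat z_i,\cD_i)$.
\item It outputs $q_{i+1}=g_{z_{i+1}}+\Psi u$, with $u\in[-a,a]^D$ chosen so that $\alpha\co(q_{i+1})+\beta\hat\co_i\in\Gamma_{z_{i+1}}$.
\end{enumerate}
Such a $u$ exists because each $\alpha u_j$ ranges over an interval of length at least $2w$. The output lies in $\cQ$, and Lemma~\ref{lem:geom}(a) gives
\begin{equation}\label{eq:display}
W_2(q_{i+1},g_{z_{i+1}})\le C\epsilon .
\end{equation}

\begin{lemma}\label{lem:read}
There are constants $\gamma_0\in(0,\alpha_0]$ and $c_1\in(0,1]$ such that, for $\gamma\le\gamma_0$, every machine and every $i\ge1$,
\[
\Prob(\hat z_i\ne z_i)\le\pi_{i-1}+\pi_i,\qquad\text{where }\pi_i=2^D\exp(-c_1M_iK^{-2s}).
\]
\end{lemma}

\begin{proof}
Let $e_i=\hat\co_i-\co(p_i)$. By \eqref{eq:process},
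\[
\hat\co_i=\big[\alpha\co(q_i)+\beta\hat\co_{i-1}\big]-\beta e_{i-1}+\gamma\co(p_0)+e_i .
\]
The bracket lies in $\Gamma_{z_i}$, and distinct sets $\Gamma_z$ are more than $wD/4$ apart in $\ell_1$. The reading is therefore correct if each of the other three terms has $\ell_1$ norm at most $wD/24$. For $\gamma\co(p_0)$ this holds once $\gamma_0$ is small. Fix $v\in\{\pm1\}^D$. Given $p_i$, the variable $\langle v,e_i\rangle$ is the centred average of $M_i$ independent variables bounded by $K^sD\|\psi\|_\infty$. Hoeffding's inequality and a union bound over $v$ give $\Prob(\|e_i\|_1>wD/24)\le\pi_i$.
\end{proof}

\paragraph{Choice of resolution.}
Lemma~\ref{lem:geom}(b) at level $J-J_0$, for a large constant $J_0\le J$, gives a set $G\subseteq\cP$ with $|G|\le e^{D/32}$ that is a $C\epsilon$-net of $\cP$ in $\|\cdot\|_{-1}$. By \eqref{eq:peyre} it is also a $C\epsilon$-net in $W_2$. Take an estimator from $M_0$ samples with risk at most $2\cR_0$, and let $\hat g$ be the nearest point of $G$ to it. The triangle inequality gives
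\begin{equation}\label{eq:init}
\sup_{p\in\cP}\E_pW_2^2(p,\hat g)\le\varrho^2:=C(\cR_0+\epsilon^2).
\end{equation}

Given $\lambda\ge m^{-2s/(2s+d)}$ and a constant $A\ge2$, let $J\ge J_0$ be the largest integer with $c_1K^{-2s}\ge(A+1)\lambda$. If there is none, then $\lambda\gtrsim1$, and the upper bounds below follow from $W_2^2\le d$. Otherwise $\lambda\le1$ and
\begin{equation}\label{eq:res}
K\asymp\lambda^{-1/(2s)},\qquad e^{-D}\lesssim\epsilon^2\asymp\lambda^{1+1/s},\qquad D\le\lambda^{-d/(2s)}\le m\lambda,\qquad\pi_i\le e^{-AM_i\lambda}.
\end{equation}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:smooth}]
Take $\lambda=\max\{\Lambda,m^{-2s/(2s+d)}\}$ and $A=2$. Use the \emph{holding machine}: its states are the points of $G$, each state displays itself, $z_1=\hat g$, and later updates keep the state that was read. By Lemma~\ref{lem:read}, \eqref{eq:res} and \eqref{eq:Lambda}, the probability of any misreading is at most
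\[
2\sum_{i=0}^n\pi_i\le2e^{-D}\sum_{i=0}^ne^{-M_i\lambda}\le3e^{-D}.
\]
If there is no misreading, every generation displays $\hat g$. By \eqref{eq:display} and \eqref{eq:init}, each generation has risk at most $C(\cR_0+\epsilon^2)+3de^{-D}\lesssim\cR_0+\lambda^{1+1/s}$.
\end{proof}

\subsection{Mixing new, old and real data}

We keep the classes of Section~\ref{sec:smooth} and allow all three weights in \eqref{eq:process}. Real data turn out to cap the effective number of generations at $1/\gamma$.

\begin{theorem}\label{thm:mix}
Let $M_i=M$ for all $i$, let $\beta\le\beta_0<1$, and put $H=\min\{n+1,1/\gamma\}$, with $1/0=\infty$. Then
\[
\cR_n\ \gtrsim\ \cR_0+\min\Big\{1,\frac{\log H}M\Big\}^{1+1/s}.
\]
There is a constant $c_0>0$ such that the reverse inequality also holds whenever
\begin{equation}\label{eq:side}
\gamma(n+1)\le1\qquad\text{or}\qquad\log(1/\gamma)\le c_0M(\log2M)^{-2s/d}.
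\end{equation}
\end{theorem}

If \eqref{eq:side} fails, the lower bound and the diameter of the cube give $(\log2M)^{-2(s+1)/d}\lesssim\cR_n\le d$.

\begin{proof}[Proof of the lower bound]
Let $H_0$ be a large constant. If $H\le\max\{H_0,M^4\}$, the second term is $O(\cR_0)$ by \eqref{eq:R0}, and we are done. Otherwise put $b=\lfloor H^{1/4}\rfloor$ and $i_0=n-b^2\ge0$. Divide generations $i_0,\dots,n-1$ into $b$ blocks of length $b$.

Define an auxiliary process that starts from $\tilde p_{i_0}=p_{i_0}$, draws $\cD_i$ from $\tilde p_i$, and updates by
\[
\tilde p_{i+1}=\alpha\cF_i(\cD_i)+\beta\tilde p_i+\gamma\one .
\]
At the last step of each block we also add $\beta^b(\one-Y)$, where $Y$ is the density at the start of that block. This replaces the surviving share of $Y$ by the uniform density. All the densities stay in $\cQ$, and the density at the end of a block is a function of that block's datasets alone. So $Y_t=\tilde p_{i_0+tb}$, $0\le t\le b$, is a Markov chain whose kernels do not involve $p_0$.

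Use \eqref{eq:count} with $\lambda=\min\{1,(1-\beta_0)(\log b)/M\}$ and $S\ge2N$. Start a block from two densities $Y,Y'$ in one cell. After $k<b$ identical datasets, the two sampling densities differ by $\beta^k(Y-Y')$. By the chain rule, the divergence $\KL$ between the two laws of the block's datasets is at most $M\lambda\sum_k\beta^{2k}\le\log b$. By \eqref{eq:lecam}, Lemma~\ref{lem:pair} applies with $\eta_t=1/(2b)$. Let $u_k(p)$ be the probability that $\cF_n$, given $M$ samples of $p$, lands at distance less than $r$ from the $k$th separated point. Averaged over the $S$ choices of $p_0$, the auxiliary process then has
\[
\Prob\big(W_2(p_0,q_{n+1})\ge r\big)\ge\tfrac14(1-e^{-1/2})>\tfrac1{12}.
\]

Along identical datasets, $\delta_i=\TV(p_i,\tilde p_i)$ satisfies $\delta_{i_0}=0$ and $\delta_{i+1}\le\beta\delta_i+\gamma+\beta^b$. The true and auxiliary processes can therefore be coupled so that all their datasets agree, except with probability
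\[
b^2M\,\frac{\gamma+\beta_0^b}{1-\beta_0}\le H^{3/4}\,\frac{H^{-1}+\beta_0^b}{1-\beta_0}\le\frac1{24},
\]
provided $H_0$ is large. Hence $\cR_n\ge r^2/24\gtrsim\lambda^{1+1/s}$, and $\log b\asymp\log H$.
\end{proof}

For the upper bound, the machine has to detect a bias of order at most $\gamma$. It may have far fewer than $1/\gamma$ states, so it cannot simply count. We use the following form of Valiant's amplification, proved in Appendix~\ref{ap:amp}. Put $x_*=(\sqrt5-1)/2$.

\begin{lemma}\label{lem:amp}
For each $h\ge1$ there is an automaton with $2h+2$ states and time-dependent transitions that reads $4^h$ bits and has the following property for every $\theta\in(0,1/3]$. Suppose that the bits are independent. If all their means are at least $x_*+\theta$ it outputs $1$, and if all are at most $x_*-\theta$ it outputs $0$, in each case with error probability at most $(3/4)^h/\theta$.
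\end{lemma}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:mix}]
Take $\lambda=\max\{(\log H)/M,\ M^{-2s/(2s+d)}\}$ in \eqref{eq:res}. By \eqref{eq:R0}, it is enough to achieve risk $O(\cR_0+\epsilon^2)$.

\emph{Case 1: $\gamma>\gamma_0$.} Every learner applies the estimator $\hat g$ of \eqref{eq:init}. Then $p_i\in\cP$ for all $i$. Put $x_i=\varrho+(\E W_2^2(p_0,p_i))^{1/2}$, so that $\E W_2^2(p_0,q_{i+1})\le x_i^2$. Since $W_2^2(p_0,\cdot)$ is convex, $x_{i+1}\le\varrho+\sqrt{1-\gamma}\,x_i$. As $x_0=\varrho$, we get $x_i\le2\varrho/\gamma_0$.

\emph{Case 2: $\gamma\le\gamma_0$ and $H=n+1$.} Use the holding machine. The probability of any misreading is at most $2He^{-2M\lambda}\le2e^{-D}$, and we conclude as in Theorem~\ref{thm:smooth}.

\emph{Case 3: $0<\gamma\le\gamma_0$ and $H=1/\gamma<n+1$.} Now the second condition in \eqref{eq:side} holds. We may assume that $M$ exceeds any given constant, since otherwise $\cR_0\gtrsim1$. We build a machine that repeatedly searches $G$ for a near-minimiser of
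\[
\Phi(g)=\|P_J(p_0-g)\|_{-1}^2 .
\]

\emph{Comparing two candidates.} For $g,g'\in G$, let $\phi$ be the element of the range of $P_J$ that represents, in $L^2$, the functional $v\mapsto2\langle P_J(g-g'),v\rangle_{-1}$ on that range. It does not depend on $p_0$, and
\begin{equation}\label{eq:test}
\int\phi\,\Big(p_0-\frac{g+g'}2\Big)=\Phi(g')-\Phi(g),\qquad\int\phi\,\Psi u=0\quad\text{for all }u .
\end{equation}
We have $\|\phi\|_2\le2\|g-g'\|_2\le C$. Since $\phi$ is a polynomial of bounded degree on each grid cube, $\|\phi\|_\infty\le B:=C\sqrt D$, with $B\ge1$. Set
\[
\bar\gamma=\frac\gamma{1-\beta},\qquad\tau=\frac{\epsilon^2}{|G|},\qquad\theta=\frac{\gamma\tau}{12B},\qquad t_0=\Big\lceil\frac{\log(1/\theta)}{1-\beta_0}\Big\rceil,\qquad h=\Big\lceil\log_{4/3}\frac{e^{2D}}\theta\Big\rceil .
\]
Note that $\gamma\le\bar\gamma\le1$ and $\beta^{t_0}\le\theta$.

\emph{The machine.} A state consists of a display $f\in G$, a current best candidate $g'\in G$, and a state of the automaton of Lemma~\ref{lem:amp}. Initially $f=g'=\hat g$. Generations $1,2,\dots$ are divided into epochs of length $T=t_0+|G|4^h$. During the first $t_0$ generations of an epoch the state is held. After that, each $g\in G$ in turn is given a round of $4^h$ generations. The generation index determines $g$, so $g$ need not be stored.

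The automaton is restarted at the beginning of each round. In each generation of the round, the learner takes the first sample $X$ of its dataset. With fresh randomness, it feeds the automaton a bit that equals $1$ with probability
\begin{equation}\label{eq:bit}
x_*+\frac1{6B}\Big(\phi(X)-\int\phi\,\Big[(1-\bar\gamma)f+\bar\gamma\,\frac{g+g'}2\Big]\Big).
\end{equation}
This number is within $1/3$ of $x_*$, so it lies in $[0,1]$. If the round ends with output $1$, then $g$ replaces $g'$. The last update of the epoch also copies the resulting $g'$ into $f$.

\emph{The machine fits.} We have $h+t_0\le C(D+\log(1/\gamma))\le2CM\lambda$, and hence $T\le e^{C'M\lambda}$, with constants that do not depend on $A$. Fix $A=C'+2$. Then $T\pi_i\le e^{-D}$ by \eqref{eq:res}. The number of states is $|G|^2(2h+2)\le CMe^{D/16}$. By \eqref{eq:res} and \eqref{eq:side},
\[
D\gtrsim\lambda^{-d/(2s)}\ge\min\big\{c_0^{-d/(2s)}\log2M,\ M^{d/(2s+d)}\big\}.
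\]
For small $c_0$ and large $M$, the number of states is therefore at most $e^{D/8}$.

\emph{The machine is accurate.} Fix a model $q_i$. Consider the window made of the epoch containing $i$ and the preceding epoch, if there is one. By Lemma~\ref{lem:read}, a misreading occurs in this window with probability at most $4e^{-D}$. At a cost of $4de^{-D}$ in risk, we may thus analyse the modified process in which every learner in the window is handed the correct state. The two processes agree until the first misreading in the window. If $i$ is in the first epoch, the display is $\hat g$, and \eqref{eq:display} and \eqref{eq:init} finish the proof.

Otherwise, let the preceding epoch consist of generations $i_0+1,\dots,i_0+T$. Its initial state may be arbitrary, but its display $f$ stays constant. By \eqref{eq:process} and the second identity in \eqref{eq:test}, for $1\le t\le T$,
\[
\int\phi\,p_{i_0+t}=\beta^t\int\phi\,p_{i_0}+(1-\beta^t)\int\phi\,\big[(1-\bar\gamma)f+\bar\gamma p_0\big].
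\]
So the conditional mean of a bit, given the past, is already determined when its round starts. Given the history at that time, the bits of the round are therefore independent. By \eqref{eq:test} and \eqref{eq:bit}, their means are within $\beta^{t_0}\le\theta$ of
\[
x_*+\frac{\bar\gamma}{6B}\big(\Phi(g')-\Phi(g)\big).
\]
If $|\Phi(g')-\Phi(g)|\ge\tau$, Lemma~\ref{lem:amp} shows that the round keeps the better candidate, except with probability $e^{-2D}$. Outside an event of probability $|G|e^{-2D}\le e^{-D}$, every round thus keeps a candidate of value at most $\min\{\Phi(g),\Phi(g')\}+\tau$. The final candidate then has value at most
\[
\min_{g\in G}\Phi(g)+|G|\tau\le C\epsilon^2,
\]
by the net property of $G$ and Lemma~\ref{lem:geom}(a). This candidate is the display of $q_i$. Lemma~\ref{lem:geom}(a) and \eqref{eq:display} give $W_2(p_0,q_i)\le C\epsilon$. Altogether $\E W_2^2(p_0,q_i)\le C\epsilon^2+5de^{-D}\lesssim\epsilon^2$.
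\end{proof}

\noindent\fbox{\begin{minipage}{0.97\linewidth}
\emph{In the classes above, every learner pays for recursion, but the best learners pay only through the logarithm of the number of generations. For smooth densities, in the range \eqref{eq:side}, a real-data fraction $\gamma$ caps that number at $1/\gamma$.}
\end{minipage}}

\section{Evaluation of the bounds}\label{sec:eval}

We report no experiments. This section works out what the theorems say in particular regimes.

\textbf{Constant sample size.} If $M_i=M$, then $\Lambda=\log(2n)/M$. For Gaussians, the risk $(n+1)\Tr\Sigma/M$ in \eqref{eq:source} becomes, up to constants, $(\Tr\Sigma+(\det\Sigma)^{1/d}\log2n)/M$. For smooth densities the cost of rare confusion is $(\log(2n)/M)^{1+1/s}$, until it reaches order one. This exponent does not depend on the dimension. It worsens as $s$ grows, because smoother models leave less room for a hidden message.

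\textbf{Growing sample size.} Since $\sum_{i\ge1}(i+2)^{-2}<1/2$, a schedule with $M_i\ge\kappa\log(i+2)$ for $i\ge1$ has $\Lambda\le2/\kappa$ for every $n$. Suppose also that $\alpha=1$ and $M_i\ge M_0$. Then $\sup_n\cR_n\lesssim\cR_0$ holds with $\kappa=M_0$ for Gaussians, and with $\kappa=M_0^{2s/(2s+d)}$ for smooth densities. Conversely, if $M_i=o(\log i)$, then $\Lambda\to\infty$ with $n$. In that case $\cR_n$ diverges for Gaussians and reaches order one for smooth densities, however large $M_0$ is.

\textbf{How much real data is needed.}

\begin{corollary}\label{cor:threshold}
In the setting of Theorem~\ref{thm:mix}, let $d\ge3$, and let $n$ and the weights depend on $M\to\infty$. Then $\cR_0\asymp M^{-2(s+1)/(2s+d)}$, and
\[
\cR_n=O(\cR_0)\quad\Longleftrightarrow\quad\log\min\{n+1,1/\gamma\}=O\big(M^{d/(2s+d)}\big).
\]
Likewise, $\sup_n\cR_n=O(\cR_0)$ if and only if $\log(1/\gamma)=O(M^{d/(2s+d)})$.
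\end{corollary}

\begin{proof}
The value of $\cR_0$ is the rate of \cite{nwb}. For our class and loss it follows from \eqref{eq:R0} and Appendix~\ref{ap:geom}. Necessity is the lower bound of Theorem~\ref{thm:mix}. For sufficiency, the stated condition implies \eqref{eq:side} for large $M$. The constants in Theorem~\ref{thm:mix} do not depend on $n$, which gives the last claim.
\end{proof}

\section{Discussion and Conclusion}

The need for superlinear sample growth in \cite{curse} belongs to a particular family of learners, and it already disappears when orthogonality is dropped. Collapse itself does not disappear. Theorem~\ref{thm:general} forces it on every learner, and Theorems~\ref{thm:gauss}, \ref{thm:smooth} and~\ref{thm:mix} measure it.

The results have limits. Our learners show that the lower bounds are tight, but they are not practical: they search exponentially large nets, and they know the generation index and the exact mixing weights. The nonparametric upper bounds use the slack $L'>L$. Theorem~\ref{thm:mix} does not cover $\beta\to1$, which is the regime of fully accumulating data. When \eqref{eq:side} fails, we have determined the risk only up to a power of $\log M$.

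\appendix
\section{Appendix}

\subsection{Geometry of H\"older balls}\label{ap:geom}

\begin{proof}[Proof of Lemma~\ref{lem:geom}]
Suppose that $h$ has mean zero on every grid cube of side $2^{-l}$. Subtract from a test function its mean on each cube and apply the Poincar\'e inequality there. This gives
\begin{equation}\label{eq:poincare}
\|h\|_{-1}\le2^{-l}\|h\|_2 .
\end{equation}

(a) By Taylor's theorem, $\|f-P_lf\|_2\le C2^{-ls}$ for $f\in\cQ$ and $l\ge0$. With \eqref{eq:poincare} this proves the first claim. The second follows from \eqref{eq:peyre}.

(b) Put $\Delta_0=P_0$ and $\Delta_l=P_l-P_{l-1}$ for $l\ge1$. The range of $\Delta_l$ has dimension at most $C2^{ld}$, and $\|\Delta_lf\|_2\le C2^{-ls}$ on $\cQ$. Also $\|\Delta_lh\|_{-1}\le2^{1-l}\|\Delta_lh\|_2$ for all $h$. For each $l\le J$, cut the ball containing $\Delta_l\cQ$ into pieces of $L^2$ diameter at most $K^{-s}4^{l-J}$. By the volume bound, $\exp(C2^{ld}(1+J-l))$ pieces suffice. Classify $f$ by the pieces that contain $\Delta_0f,\dots,\Delta_Jf$. The logarithm of the number of cells is at most $C\sum_{l\le J}2^{ld}(1+J-l)\le C'D$. Within a cell,
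\[
\|f-g\|_2\le K^{-s}\sum_{l\le J}4^{l-J}+CK^{-s}\le C'K^{-s},\qquad
\|f-g\|_{-1}\le K^{-s}\sum_{l\le J}2^{1-l}4^{l-J}+C\epsilon\le C'\epsilon .
\]

(c) Take $f_\omega=\one+a\Psi\omega$ for $\omega\in\Omega$. For $\omega\ne\omega'$, the function $\phi=\sum_j(\omega_j-\omega_j')\psi_j$ is $CK$-Lipschitz, and
\[
\int\phi\,(f_\omega-f_{\omega'})=aK^{-s-d}\|\omega-\omega'\|_1\ge aK^{-s}/4 .
\]
Hence $W_2(f_\omega,f_{\omega'})\ge W_1(f_\omega,f_{\omega'})\ge c\epsilon$.
\end{proof}

\paragraph{The one-generation rate for $d\ge3$.}
Given $M$ samples of $f\in\cP$, let $\hat f$ estimate $P_Jf$ by empirical coefficients in an orthonormal basis. Each coefficient has variance at most $L/M$, so $\E\|\Delta_l(\hat f-f)\|_2^2\le C2^{ld}/M$ for $l\le J$. Therefore
\[
\big(\E\|\hat f-f\|_{-1}^2\big)^{1/2}\le CM^{-1/2}\sum_{l\le J}2^{l(d/2-1)}+C\epsilon\lesssim M^{-1/2}K^{d/2-1}+K^{-(s+1)} .
\]
Take $K\asymp M^{1/(2s+d)}$, project $\hat f$ onto the compact convex set $\cP$ in $\|\cdot\|_{-1}$, and apply \eqref{eq:peyre}. This gives $\cR_0\lesssim M^{-2(s+1)/(2s+d)}$.

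\subsection{Amplifying a small bias with few states}\label{ap:amp}

\begin{proof}[Proof of Lemma~\ref{lem:amp}]
Place the bits, in order, at the leaves of a complete binary tree of depth $2h$. The levels alternate between AND and OR gates, with AND next to the leaves. The automaton computes the value at the root.

Evaluate the tree from left to right, skipping a right subtree whenever its left sibling already decides the parent. The position and value of the leaf being read then determine either the answer or the next leaf needed. Suppose that $t\ge1$ leaves have passed and the answer is not yet known. The next leaf needed is the leftmost leaf under the right sibling of an ancestor of leaf $t$, where a leaf counts as its own ancestor. Given $t$, it is specified by the height of that ancestor. So $2h$ states suffice, together with two for the answer.

The formula is monotone, so we may assume that all bits have the same mean $x=x_*\pm\theta$. Two levels of the tree map the mean $x$ to $F(x)=2x^2-x^4$, and
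\[
F(x)-x=x(1-x)(x-x_*)(x+1/x_*).
\]
Let $\xi=1$ if $x>x_*$, and $\xi=0$ if $x<x_*$. Then $F$ moves $x$ towards $\xi$ by at least $\kappa|x-x_*||x-\xi|$. For $\xi=1$ we may take $\kappa=1$, because $x(x+1/x_*)\ge1$ on $[x_*,1]$. For $\xi=0$ we may take $\kappa=4/5$, because $(1-x)(x+1/x_*)\ge4/5$ on $[0,x_*]$. Each application of $F$ therefore multiplies the ratio $|x-x_*|/|x-\xi|$ by at least
\[
\frac{1+\kappa|x-\xi|}{1-\kappa|x-x_*|}\ge1+\kappa|\xi-x_*|\ge\frac43 .
\]
The ratio is initially at least $\theta$. After $h$ applications, the mean is within $(3/4)^h/\theta$ of $\xi$.
\end{proof}

\end{document}
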